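# The Price of Scalar Feedback: The Uplink–Downlink Region of Split Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In split learning (SL), a client uploads cut-layer activations and a server returns their gradients. Hybrid-order split learning (HOSL) returns only scalar losses, which nearly removes the downlink traffic. However, its convergence rate degrades with the number $d_c$ of client parameters. We show that this trade-off binds every interactive protocol, even when both parties have unlimited memory and computation. Consider finding an $\epsilon$-stationary point of an $L$-smooth nonconvex loss with initial gap $\Delta$ and gradient noise $\sigma$, across a cut of width $m$. Put $K=L\Delta/\epsilon^2$ and $B=\sigma^2/\epsilon^2$. When $m$ and $d_c$ exceed $K$ by a logarithmic factor, the uplink and downlink bit counts of any protocol satisfy
$$(U,D)\gtrsim(mBK,\ mBK)\qquad\text{or}\qquad(U,D)\gtrsim(d_c\,mBK,\ d_cK).$$
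Backpropagation attains the first pair and HOSL attains the second, up to logarithmic factors. In the worst case, there is therefore no intermediate trade-off: any substantial saving on the downlink multiplies the uplink by $d_c$.

## I. Introduction

Split learning trains a network whose first layers reside on a client and whose remaining layers reside on a server [2]. With first-order (FO) training, each sample sends an activation vector up and a gradient of the same length down.

Lnu et al. [1] proposed HOSL, which uses zeroth-order (ZO) optimization on the client. The client uploads activations at perturbed weights, and the server answers with scalar losses. They state a rate of $\mathcal O(\sqrt{d_c/TQ})$ for $T$ iterations with $Q$ perturbations each. They also report lower total communication than FO training, because no gradient tensor travels back.

HOSL gives up two things at once: differentiation on the client, and vector-valued feedback from the server. An oracle analysis cannot isolate the cost of the second. A client that knows its own network might select informative samples, encode its Jacobians, or learn to predict the server's gradients. This raises the following question.

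> *Q: Can any split learning protocol keep the small downlink of HOSL while reaching the accuracy of backpropagation with a comparable uplink?*

We prove that none can, and we determine which pairs of budgets are achievable. Our contributions are as follows.

- We prove a lower bound in bits for arbitrary randomized interactive protocols. Either the server sends as much as in backpropagation, or the client sends $d_c$ times as much. Message formats, update rules and local computation are unrestricted.
- We show that backpropagation and a suitably tuned HOSL match the two cases, in both directions simultaneously. Up to logarithms, their costs are the only Pareto-optimal ones in the regime of our theorem.
- We conclude that the $\sqrt{d_c/TQ}$ dependence is unavoidable under scalar feedback, even for a client that can backpropagate.

## II. Related Work

**Split Learning.** Besides HOSL, hybrid-order methods include HERON-SFL [3], which uses auxiliary networks, and HO-SFL [4], which returns the cut gradient to a ZO client. Activation compression is analyzed in [5]. These works give upper bounds for particular protocols. To our knowledge, no matching lower bound for arbitrary SL protocols was known.

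**Oracle Lower Bounds.** Ghadimi and Lan [6] analyzed nonconvex FO and ZO stochastic gradient descent (SGD). Carmon et al. [7] and Arjevani et al. [8] proved the $\epsilon^{-2}$ and $\epsilon^{-4}$ FO lower bounds. Xia and Yuan [9] proved an $\Omega(d\epsilon^{-4})$ ZO lower bound. These results count queries to an unknown function, whereas each party in our model knows its own half completely. We use the chain principle of [7], in which solving one block of variables exposes the next.

**Communication Complexity.** Bit lower bounds for sums of convex functions appear in [10], [11]. Nonconvex bounds for algorithms that use prescribed classes of compressors appear in [12]. Hidden paths give communication lower bounds for local search and potential games [13], [14].

Our single-stage problem is a vector-valued, asymmetric relative of Gap-Hamming [15], [16] and of distributed correlation estimation [17]. From [15], [16] we take the idea of drawing many robustly independent vectors from one side of a rectangle. Separate accounting for the two sides follows [18]. Our multistage argument uses ideas from pointer chasing [19] and from information bounds for disjointness [20].

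## III. Method

### A. Split Learning

The client holds maps $h_j:\mathbb R^{d_c}\to\mathbb R^m$ for $j=1,\dots,n$. Here $h_j(\theta_c)$ is the cut activation of sample $j$. The server holds functions $\ell_j(h,\theta_s)$, which include its layers and the label of sample $j$. The objective is
$$\mathcal L(\theta)=\frac1n\sum_{j=1}^n\mathcal L_j(\theta),\qquad \mathcal L_j(\theta)=\ell_j\big(h_j(\theta_c),\theta_s\big).$$
Initially, neither party knows the other's functions.

**Definition 1 (Protocol).** The parties share randomness and exchange bits. The transcript determines who speaks next. Each bit is an arbitrary measurable function of the speaker's input, the randomness and the transcript. A protocol has *budgets* $(U,D)$ if the client always sends at most $U$ bits and the server at most $D$ bits. It *solves* an instance if the client outputs $\theta_c$ and the server outputs $\theta_s$ such that $\|\nabla\mathcal L(\theta)\|\le\epsilon$ with probability at least $2/3$.

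### B. Optimization Methods

Both protocols below draw a mini-batch with replacement in each iteration. The server updates $\theta_s$ by SGD, and all transmitted numbers are rounded.

**Definition 2 (Backpropagation).** The client uploads each activation $h_j$. The server returns each $\nabla_h\ell_j$, and the client takes an SGD step.

**Definition 3 (HOSL [1]).** The client uploads the batch's activations at $\theta_c$ and at $\theta_c\pm\lambda z_q$ for $q=1,\dots,Q$. The server returns the batch losses $\mathcal L_q^\pm$. The client uses the gradient estimate
$$\frac1Q\sum_{q=1}^Q\frac{\mathcal L_q^+-\mathcal L_q^-}{2\lambda}\,z_q .$$
We use random sign vectors $z_q$ in place of Gaussian vectors, so that the perturbations are bounded.

### C. Proposed Construction

Our hard instance has order $K$ stages. Each stage has three parts.

1. *A puzzle.* The client holds a matrix $G$ and the server holds a vector $g$ of length about $mB$. The descent direction is $G^\top g$. Finding it requires sending most of the vector or most of the matrix.
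2. *A hidden address.* The solution selects the address of the next puzzle. Neither party can recognize that address alone, so communication about a later stage is wasted until the earlier stages are solved.
3. *A smooth landscape.* The stages are embedded in a split network whose approximate stationary points all reveal the last address.

## IV. Convergence Analysis

**Assumption IV.1 (Smoothness).** $\mathcal L$ is $L$-smooth and $\mathcal L(0)-\inf\mathcal L\le\Delta$.

**Assumption IV.2 (Bounded Noise).** $\|\nabla\mathcal L_j(\theta)-\nabla\mathcal L(\theta)\|\le\sigma$ for all $j$ and $\theta$.

These correspond to the assumptions of [1]. We set
$$K=L\Delta/\epsilon^2,\qquad B=\sigma^2/\epsilon^2 .$$
Rescaling the loss and the parameters makes $L=\Delta=1$ without changing $K$ or $B$. The next assumption is stated in those units and serves only to control rounding.

**Assumption IV.3 (Regularity).** Every $h_j$ and $\ell_j$ has an $H$-Lipschitz derivative. Its value and derivative at the origin have norm at most $H$, where $H\ge2$.

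**Theorem IV.4 (Lower Bound).** *There are absolute constants $c,C>0$ with the following property. Let $K,B\ge C$, $H\ge(md_cB)^C$ and*
$$\min\{m,d_c\}\ge CK\log S,\qquad S=U+D+md_cB. \tag{1}$$
*If a protocol with budgets $(U,D)$ solves every instance satisfying Assumptions IV.1–IV.3, then at least one of the following holds:*
$$U\ge c\,mBK\quad\text{and}\quad D\ge c\,mBK, \tag{FO}$$
$$U\ge c\,d_c\,mBK\quad\text{and}\quad D\ge c\,d_cK. \tag{ZO}$$

**Theorem IV.5 (Upper Bounds).** *Let $K,B\ge1$ and let Assumptions IV.1–IV.3 hold. Use batch size $\lceil5B\rceil$ and step size $1/(12L)$, and output a uniformly random one of the first $\lceil240K\rceil$ iterates. With $w=\mathcal O(\log(Hmd_cBK))$ bits per number:*

1. *backpropagation solves the instance with $U,D=\mathcal O(w\,mBK)$;*
2. *HOSL with $Q=d_c$ and a suitable $\lambda$ solves it with $U=\mathcal O(w\,d_c\,mBK)$ and $D=\mathcal O(w\,d_cK)$.*

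**Corollary IV.6.** *Under the hypotheses of Theorem IV.4, the achievable budgets are, up to a factor $\mathcal O(w)$, the union of the two quadrants (FO) and (ZO). In particular, the optimal total communication is $\widetilde\Theta(mL\Delta\sigma^2/\epsilon^4)$.*

**Table I.** Optimal uplink at each downlink budget when $d_c\ll mB$, ignoring logarithms.

| Downlink budget | Optimal uplink | Attained by |
|---|---|---|
| $D\ll d_cK$ | no budget satisfying (1) suffices | none |
| $d_cK\lesssim D\ll mBK$ | $d_c\,mBK$ | HOSL |
| $D\gtrsim mBK$ | $mBK$ | backpropagation |

**Remark 1.** With batch size $b$, HOSL uploads $\mathcal O(wmbTQ)$ bits. Under the hypotheses of Theorem IV.4, any protocol with this uplink and with $D<c\,mBK$ must satisfy
$$\epsilon^2\gtrsim\sigma\sqrt{\frac{L\Delta\,d_c}{w\,b\,TQ}}.$$
This is the dependence on $d_c$, $T$ and $Q$ stated in [1]. We give a separate proof of the upper bound because the perturbations share one batch, so increasing $Q$ alone does not remove its sampling noise.

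**Remark 2.** The uplink factor $d_c$ comes from the restricted feedback. The lower bound allows the client to differentiate freely. Conversely, a client that receives the cut gradient can evaluate its perturbations locally, as in [4], and need not upload them.

**Remark 3.** The individual losses of our hard instance are $\mathcal O(L\sqrt B)$-smooth. If every $\mathcal L_j$ is required to be $\bar L$-smooth, Theorem IV.4 therefore applies with $L\asymp\bar L/\sqrt B$. Then $BK\asymp\bar L\Delta\sigma/\epsilon^3$, which is the leading sample count of SPIDER [21]. So variance reduction does not escape the dichotomy.

## V. Conclusion

We determined the uplink–downlink region of smooth nonconvex split learning up to logarithmic factors. Its corners are backpropagation and HOSL. HOSL is optimal when the downlink is scarce, and no coding scheme removes its dependence on $d_c$.

The result is a worst-case statement for general smooth networks, and particular architectures may permit more compression. Like the oracle bounds of [7], [8], it requires the dimensions to grow with $K$. Whether polylogarithmic width suffices in (1) is left open.

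## VI. Appendix

### A. Parameters

We work with $L=\Delta=1$. The symbols $c,C$ denote absolute constants that may change from line to line. Two small absolute constants are fixed below: $\eta\le1/4$ in Lemma VI.2, and $c_1$ in Section VI-E. Set
$$R=\lfloor c_1K\rfloor,\quad n=\lfloor c_1B\rfloor,\quad k=\lfloor m/100\rfloor,\quad N=nk,$$
$$d=\min\Big\{\lfloor d_c/4\rfloor,\ \big\lfloor N/\log_2(5/\eta)\big\rfloor\Big\},\quad M=2^{\lceil8\log_2S\rceil},\quad\gamma=\frac1{100R}.$$

The constant $C$ of Theorem IV.4 is chosen last. We may therefore assume that $R\ge6$ and $n\ge1$, that $k$ and $d$ exceed any fixed multiple of $\log S$, and that $R\log M$ is at most any fixed fraction of $\min\{m,d_c\}$. In particular,
$$N\le S\le2^k,\qquad d\le N/4,\qquad e^{-N}\le\eta^d,$$
$$\max\big\{\sqrt{S/M},\ 2^Se^{-2S},\ 2S\gamma^{-2}2^{-d}\big\}\le\gamma. \tag{2}$$

We use two Gaussian estimates. The first follows by multiplying the maximum density by the volume of the ball, and it implies the second.

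**(G1)** A Gaussian vector in $\mathbb R^r$ with covariance determinant at least $v^{2r}$ lies in any given ball of radius $\rho\sqrt r$ with probability at most $(\sqrt e\,\rho/v)^r$.

**(G2)** There is an absolute $\kappa>0$ such that a standard Gaussian vector of dimension between $N/4$ and $N$ has norm at most $\kappa\sqrt N$ with probability at most $e^{-6N}$.

In a deterministic protocol, the inputs that produce a given partial transcript form a product set, called its *rectangle*.

### B. Technical Lemmas: One Stage

A *puzzle* consists of the following data.

- The client holds $G\in\mathbb R^{N\times d}$, divided into blocks $G^1,\dots,G^n$ of $k$ rows. It also holds tags $o^1,\dots,o^n\in\{0,1\}^{20k}$.
- The server holds a vector $g^j(o)\in\mathbb R^k$ for every $j\le n$ and every possible tag $o$.

Put $g=(g^j(o^j))_{j\le n}\in\mathbb R^N$ and
$$s^j=\frac{n\,(G^j)^\top g^j(o^j)}{\sqrt{Nd}},\qquad s=\frac1n\sum_js^j=\frac{G^\top g}{\sqrt{Nd}}.$$
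Let $\nu$ be the law under which the tags are uniform, the real entries are standard Gaussian, and all are independent. We call the following three budgets *small*:
$$(U_0,D_0)=(Nd,\,N),\qquad(N,\,2^k),\qquad(\infty,\,d). \tag{3}$$

**Lemma VI.1.** *Suppose a protocol has a small budget, and the client then outputs a point $q$ from a fixed set of at most $2^N$ points. Then $\Pr_\nu(\|s-q\|\le\eta)\le(C\eta)^d$, with $C$ independent of $\eta$.*

*Proof.* Fix the protocol's randomness. For the first two budgets, let the client announce $q$ using $N$ more bits.

For a fixed client input, at most $2^{D_0}$ transcripts are possible, and the server sides of their rectangles partition the server's inputs. The symmetric statement holds for a fixed server input. Hence, except with probability $2e^{-N}$, the final rectangle $\mathcal X\times\mathcal Y$ satisfies
$$\nu(\mathcal X)\ge2^{-U_0-N}e^{-N},\qquad\nu(\mathcal Y)\ge2^{-D_0}e^{-N}. \tag{4}$$

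Fix such a rectangle and its output $q$. Let $p(x)$ be the success probability for client input $x$ and a random server input from $\mathcal Y$. For any $J\ge1$, Jensen's inequality gives
$$\Pr(\text{success}\mid\mathcal X\times\mathcal Y)\le\nu(\mathcal X)^{-1/J}\big(\mathbb E_\nu\,p(x)^J\big)^{1/J}. \tag{5}$$
The last expectation is the probability that one *unconditioned* client input succeeds with each of $J$ independent draws from $\mathcal Y$. The same inequality holds with the parties exchanged. Put $\rho=e^{-N}+(\sqrt e\,\eta/\kappa)^d$.

*Budget $(Nd,N)$.* Before forming rectangles, fix the tags and the server's unused vectors. The inputs are then just $G$ and $g$. By (4), $\nu(\mathcal X)\ge e^{-3Nd}$ and $\nu(\mathcal Y)\ge e^{-2N}$.

Take $J=\lceil N/2\rceil$, and reveal the draws $g_i$ and the products $G^\top g_i$ in order. By (G2), $g_i$ is within $\kappa\sqrt N$ of the span of the earlier draws with conditional probability at most $e^{2N}e^{-6N}$. Otherwise, $G^\top g_i$ is conditionally Gaussian with covariance at least $\kappa^2NI$. By (G1), each draw thus succeeds with conditional probability at most $\rho$. So (5) is at most $e^{6d}\rho$.

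*Budget $(N,2^k)$.* Take $J=2^{k+1}$. By (4), $\nu(\mathcal X)\ge e^{-3N}$ and $\nu(\mathcal Y)\ge e^{-J}$. Draw $J$ client inputs from $\mathcal X$ against one unconditioned server input, revealing the server's vectors as they are used.

In a given draw, call block $j$ *fresh* if its tag has not previously occurred in position $j$. Under $\nu$, fewer than half of the blocks are fresh with probability at most
$$2^n(J2^{-20k})^{n/2}\le e^{-5N}.$$
Otherwise the fresh rows form a matrix $G_f$ with at least $N/2$ rows. Applying (G2) to the Gram–Schmidt residuals of its $d$ columns gives $\det(G_f^\top G_f)\ge(\kappa^2N)^d$, except with probability $de^{-6N}$.

For a draw from $\mathcal X$, these two failures have total probability at most $2e^{3N}e^{-5N}\le e^{-N}$. If neither occurs, $G^\top g$ is conditionally Gaussian with covariance $G_f^\top G_f$. By (G1), each draw again succeeds with conditional probability at most $\rho$. The exchanged form of (5) gives the bound $e\rho$.

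Since $e^{-N}\le\eta^d$, both budgets yield $(C\eta)^d$.

*Budget $(\infty,d)$.* The client can guess which of at most $2^d$ transcripts would occur. This loses at most a factor $2^d$ and uses no communication, so the first case applies. ∎

A smooth network needs well-separated answers. We obtain them by conditioning.

**Lemma VI.2.** *For a small absolute $\eta$, there are a finite $10\eta$-separated set $\mathcal C\subset\mathbb R^d$ and a law $\mu$ on puzzles with two properties.*

1. *Almost surely, $\|s\|\le2$, $\max_j\|s^j\|\le2\sqrt n$, all real entries have magnitude at most $N$, and $s$ is within $\eta$ of a unique $p\in\mathcal C$. We call $p$ the answer.*
2. *After any protocol with a small budget, the client guesses $p$ with probability at most $2^{-d}$.*

*Proof.* Under $\nu$ we have $\mathbb E\|s\|^2=1$, so $\|s\|>2$ has probability at most $1/4$. The variable $\|s^j\|/\sqrt n$ is a product of independent normalized chi variables with $k$ and $d$ degrees of freedom. It exceeds $2$ with probability at most $e^{-ck}+e^{-cd}$. Each of the $Nd+N2^{20k}$ real entries exceeds $N$ in magnitude with probability at most $2e^{-N^2/2}$. The three size bounds therefore hold together with probability at least $1/2$.

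Take a maximal $\eta$-separated subset of the ball of radius $2$. It has at most $(5/\eta)^d\le2^N$ points. At most $21^d$ of them lie in any ball of radius $10\eta$, so greedy coloring divides it into at most $21^d$ classes that are $10\eta$-separated.

For some class $\mathcal C$, the size bounds and $\operatorname{dist}(s,\mathcal C)\le\eta$ hold together with probability at least $21^{-d}/2$. Let $\mu$ be $\nu$ conditioned on this event. By Lemma VI.1, the guessing probability under $\mu$ is at most $2(21C\eta)^d$. This is at most $2^{-d}$ for small $\eta$. ∎

### C. Technical Lemmas: Many Stages

For each stage $t\le R$ and address $a\in[M]$, the client has a *cell* $X_{t,a}$ and the server has a cell $Y_{t,a}$. A cell contains that party's half of a puzzle and a key in $\mathbb Z_{M^4}$. The client's key is $u_{t,a}$ and the server's is $v_{t,a}$. The client also has a table of addresses $E_{t,p}\in[M]$ for $t<R$ and $p\in\mathcal C$.

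Under the *null law* $P_0$, all cells and table entries are independent. Keys and table entries are uniform. Each half-puzzle has the corresponding marginal law of $\mu$, independently of its key.

Set $a_0=a_1=1$. To *plant* stage $t$, redraw the two cells at $(t,a_t)$ as follows. Draw their puzzle jointly from $\mu$, draw $v_{t,a_t}$ uniformly, and set
$$u_{t,a_t}=v_{t,a_t}+a_{t-1}.$$
If the puzzle's answer is $p_t$ and $t<R$, put $a_{t+1}=E_{t,p_t}$. Each planted cell, viewed alone, has its null law.

Let $P_t$ be the input law after $t$ plantings. Let $Z_t$ consist of $a_1,\dots,a_t$ and the first $t$ planted pairs. Under $P_t$ and given $Z_t$, the unplanted cells and the table entries other than $E_{i,p_i}$, $i<t$, still have their independent null laws. We call these coordinates *free*.

Fix a small budget $(U_0,D_0)$. Divide a transcript into *blocks*, ending a block as soon as it contains $U_0$ client bits or $D_0$ server bits.

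**Lemma VI.3.** *If a protocol always uses at most $S$ bits and at most $R-1$ blocks, then any function of its transcript equals $a_R$ with probability at most $1/M+1/20$ under $P_R$.*

*Proof.* Fix the randomness, and let $\Pi_t$ denote the first $t$ blocks. Define an *ideal law* for $(Z_t,\Pi_{t-1})$ in three steps:

1. Draw $(Z_{t-1},\Pi_{t-1})$ from $P_{t-1}$.
2. Draw $a_t$ uniformly, except that $a_1=1$.
3. Draw a new planted pair.

Let $\delta_t$ be the total variation distance between this law and the actual law under $P_t$. Then $\delta_1=0$. We show that
$$\delta_{t+1}\le\delta_t+5\gamma. \tag{6}$$
This proves the lemma, since it gives $\delta_R\le1/20$, and under the ideal law $a_R$ is uniform and independent of $\Pi_{R-1}$.

*Step 1: few table entries are exposed.* Under $P_t$, condition on $Z_t=z$ and $\Pi_t=\pi$. By the rectangle property, the two parties' free coordinates are independent. Each party's law is its null law conditioned on a set. Write the null measures of these sets as $e^{-I_c}$ and $e^{-I_s}$. Then $I_c$ and $I_s$ are the relative entropies of the conditioned laws, and $e^{-I_c-I_s}=P_t(\pi\mid z)$. There are at most $2^S$ values of $\pi$, so (2) gives
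$$P_t(I_c+I_s>2S)\le\gamma. \tag{7}$$

Under the client's conditioned law, define
$$\iota_p=\mathbb E\,\mathrm{KL}\big(\operatorname{law}(E_{t,p}\mid X_{t+1,1},\dots,X_{t+1,M})\,\big\|\,\text{uniform}\big).$$
Relative entropy with respect to a product measure is superadditive, so $\sum_p\iota_p\le I_c$. Let $\mathcal H=\{p:\iota_p>\gamma^2\}$ if $I_c\le2S$, and let $\mathcal H$ be empty otherwise. Then $|\mathcal H|\le2S/\gamma^2$. The list $\mathcal H$ depends only on $Z_{t-1}$, $a_t$, $X_{t,a_t}$ and $\Pi_t$. In particular, it does not use the server's half of puzzle $t$.

*Step 2: the answer is rarely on the list.* Given $(Z_t,\Pi_{t-1})$, block $t$ can be generated as follows. Each party privately samples its free coordinates, conditioned on its own side of the rectangle of $\Pi_{t-1}$, and the parties continue the protocol. If that side has measure zero, the party samples without conditioning.

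Apply this procedure to the ideal law. There, puzzle $t$ has law $\mu$ independently of $Z_{t-1}$, $\Pi_{t-1}$, $a_t$ and its keys. Once these are fixed, the procedure is a protocol for that puzzle with a small budget, after which the client can compute $\mathcal H$.

The client could guess a random element of $\mathcal H$. By Lemma VI.2 and (2), it follows that $\Pr(p_t\in\mathcal H)\le2S\gamma^{-2}2^{-d}\le\gamma$. Returning to the actual law,
$$P_t(p_t\in\mathcal H)\le\delta_t+\gamma. \tag{8}$$

*Step 3: the next planting goes unnoticed.* Condition on $(z,\pi)$ as in Step 1, and write $a=E_{t,p_t}$. Let $f(a,x)$ be the density of $(a,X_{t+1,a})$ relative to the product of the uniform and null laws. For each fixed address $a$, let $f'_a(y)$ be the density of $Y_{t+1,a}$ relative to its null law.

By Bayes' rule, the probability of $\pi$ given $z$, the next address $a$ and the planted cells $(x,y)$ is
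$$e^{-I_c}f(a,x)\cdot e^{-I_s}f'_a(y).$$
Thus the actual law of $(Z_{t+1},\Pi_t)$ has density $ff'$ relative to the ideal law. Taking expectations under the ideal law,
$$\delta_{t+1}=\mathbb E(1-ff')_+,\qquad\text{where }(1-ff')_+\le(1-f)_++(1-f')_+.$$

Suppose that $I_c+I_s\le2S$ and $p_t\notin\mathcal H$. Planted cells have null marginals, so the conditional expectations of the last two terms are total variation distances. Superadditivity and Pinsker's inequality give
$$\mathbb E\big[(1-f')_+\mid z,\pi\big]\le\sqrt{I_s/(2M)}\le\gamma.$$
For $f$, first replace $E_{t,p_t}$ by a uniform address independent of the client's stage-$(t+1)$ cells. Then argue as for $f'$. This gives
$$\mathbb E\big[(1-f)_+\mid z,\pi\big]\le\sqrt{\iota_{p_t}/2}+\sqrt{I_c/(2M)}\le2\gamma.$$
By (7) and (8), the remaining pairs $(z,\pi)$ have probability at most $\delta_t+2\gamma$. On them we use $(1-ff')_+\le1$. This proves (6). ∎

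### D. Technical Lemmas: The Hard Network

Call an input drawn from $P_R$ *valid* if no unplanted pair has $u_{t,a}-v_{t,a}\in\{1,\dots,M\}$. A union bound shows that an input is invalid with probability at most $RM\cdot M^{-3}\le1/M$.

Choose unit vectors $e_1,\dots,e_M\in\mathbb R^b$ at mutual distance at least $1$, with $b=\mathcal O(\log M)$. The client's parameters are a *clock* $\tau\in\mathbb R$, two *registers* $x_0,x_1\in\mathbb R^d$, and a *tape* $w_1,\dots,w_R\in\mathbb R^b$. These occupy at most $d_c$ coordinates. The loss ignores all other parameters, including $\theta_s$. Write $[t]=t\bmod2$.

We fix the following smooth functions, whose first two derivatives are bounded by absolute constants.

- $\phi$ is nonincreasing, equals $1$ on $[0,1]$, vanishes on $[2,\infty)$, and has $|\phi'|\le2$. Put $\phi_r(v)=\phi(\|v\|/r)$, and set $\alpha=\phi_{1/20}$, $\beta=\phi_{1/10}$ and $\beta^+=\phi_{1/5}$.
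- $\psi\ge0$ is radial, radially nonincreasing and compactly supported. Its radial derivative is at most $-1$ at radii in $[1/20,4]$.
- $\hat x=\phi_{20}(x)x$. This map has norm at most $40$ and Jacobian norm at most $5$.
- $\omega_t:\mathbb R\to[0,1]$ equals $1$ on $[t,t+1]$ and is supported in $[t-0.25,t+1.25]$. The window $\omega_t^+$ equals $1$ on that support and is supported in $[t-0.4,t+1.4]$. Windows of distinct stages with equal parity have disjoint supports.
- $\lambda_0,\dots,\lambda_{R+1}$ is a partition of unity on $\mathbb R$. For $1\le t\le R$, $\lambda_t$ is supported in $[t-1,t+1]$. The functions $\lambda_0$ and $\lambda_{R+1}$ are supported in $(-\infty,1]$ and $[R,\infty)$.

Let $s_t$ and $s_t^j$ be the vectors of planted puzzle $t$. Put $\alpha_t=\alpha(w_t-e_{a_t})$, $\beta_t=\beta(w_t-e_{a_t})$ and $\alpha_0=1$. Note that $\alpha_t>0$ implies $\beta_t=1$. Define $F=F_1+F_2+F_3+F_4$ by
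$$
\begin{aligned}
F_1&=C_1\int_0^\tau\Big(1-2\sum_{t=0}^R\lambda_t(r)\alpha_t\Big)dr,\\
F_2&=-\psi(w_1-e_1)-\sum_{t=2}^R\beta_t\,\psi(w_{t-1}-e_{a_{t-1}}),\\
F_3&=-\sum_{t=1}^{R-1}\omega_t(\tau)\,\beta_t\,\big(80+\langle s_t,\hat x_{[t]}\rangle\big),\\
F_4&=\tfrac12\|x_0\|^2+\tfrac12\|x_1\|^2+\sum_{t=1}^R(\|w_t\|-1)_+^2\\
&\quad-\zeta\sum_{t=1}^{R-1}\omega_t(\tau)\sum_{p\in\mathcal C}\phi_{2\eta}(x_{[t]}-p)\,\psi(w_{t+1}-e_{E_{t,p}}).
\end{aligned}
$$
The term $F_1$ drives the clock forward over correct tape blocks and backward over incorrect ones. Through $F_2$, a correct block repairs its predecessor. Through $F_3$, it steers a register to the puzzle's answer. The last sum in $F_4$, which we call the *table term*, then repairs the successor.

**Lemma VI.4.** *There are absolute constants $\zeta,C_1,c_0>0$ such that $F$ is $C$-smooth, $F(0)-\inf F\le CR$, and*
$$\|\nabla F\|\le c_0\quad\Longrightarrow\quad\|w_R-e_{a_R}\|<1/10.$$

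*Proof.* The Hessian of $F$ exists almost everywhere. Its tape part is block tridiagonal with bounded blocks. Derivatives in $\tau$, $x_0$ or $x_1$ involve only a bounded number of stages, and at most one $p$ per stage. Since $\nabla F$ is locally Lipschitz, $F$ is $C$-smooth.

We have $F(0)\le0$ and $F_1\ge-C_1(R+1)$, and the other terms are at least $-CR$. This proves the gap bound.

Now suppose $\|\nabla F\|\le c_0$. If $\alpha_t<1$, differentiate in $w_t$ along the unit direction pointing away from $e_{a_t}$. Every term except the table term contributes a nonnegative amount. For $F_1,F_2,F_3$, this holds because the radially nonincreasing factors have nonpositive coefficients. The confinement term contributes at least
$$2(\|w_t\|-1)_+^2/(\|w_t\|+1),$$
which is at least $2$ when $\|w_t-e_{a_t}\|\ge4$.

Choose $\zeta$ to be a sufficiently small multiple of $\eta^2$, and set $c_0=\zeta/2$.

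*Claim 1: If $t=1$, or if $t<R$ and $\alpha_{t+1}>0$, then $\alpha_t=1$.* Otherwise, $F_2$ or the confinement term contributes at least $1$ to the radial derivative. The table term contributes at least $-C\zeta$. The total exceeds $c_0$, a contradiction.

*Claim 2: If $1\le t<R$, $\tau\in[t,t+1]$ and $\alpha_t>0$, then $\alpha_{t+1}=1$.* Write $x=x_{[t]}$. Stage $t$ is the only active stage of its parity, so
$$\|x-(\partial\hat x/\partial x)^\top s_t\|\le c_0+C\zeta/\eta\le\eta.$$
Hence $\|x\|\le10+\eta<20$, where the Jacobian is the identity. It follows that $\|x-s_t\|\le\eta$, and so $\|x-p_t\|\le2\eta$. As a function of $w_{t+1}$, the table term is now $-\zeta\psi(w_{t+1}-e_{a_{t+1}})$ plus a constant. If $\alpha_{t+1}<1$, the radial derivative in $w_{t+1}$ is at least $\zeta>c_0$, a contradiction.

By the two claims, for $1\le t<R$ and $\tau\in[t,t+1]$, the values $\alpha_t$ and $\alpha_{t+1}$ are both $0$ or both $1$. Claim 1 also gives $\alpha_1=1=\alpha_0$. If $\alpha_R=0$, then $\sum_{t=0}^R\lambda_t(\tau)\alpha_t\in\{0,1\}$ wherever $\tau$ lies, so $|\partial_\tau F_1|=C_1$.

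However, $|\partial_\tau(F_3+F_4)|$ is bounded independently of $C_1$. Taking $C_1$ large gives a contradiction. Hence $\alpha_R>0$. ∎

Let $F^j$ be $F$ with every $s_t$ replaced by $s_t^j$. Then $F=\frac1n\sum_jF^j$. At most two windows are active at any point, so Lemma VI.2 gives
$$\|\nabla F^j-\nabla F\|\le C\sqrt n,\qquad F^j\text{ is }C\sqrt n\text{-smooth}. \tag{9}$$

**Lemma VI.5.** *There are maps $h_j$ into $\mathbb R^m$, determined by the client's input, and functions $\ell_j$, determined by the server's input, such that $\ell_j\circ h_j=F^j$ on every valid input. They satisfy Assumption IV.3 with $H\le(md_cB)^C$.*

*Proof.* The activation $h_j$ contains $\tau$, the tape, and the scalar $F_4$, all of which the client can compute. It also contains
$$
\begin{aligned}
b_t&=\sum_a\beta^+(w_t-e_a)\operatorname{bin}(u_{t,a}),&&t\le R,\\
(y_r,o_r)&=\sum_{t<R:\,[t]=r}\omega_t^+(\tau)\sum_a\beta^+(w_t-e_a)\,\big(G_{t,a}^j\hat x_r,\ o_{t,a}^j\big),&&r\in\{0,1\},
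\end{aligned}
$$
where $\operatorname{bin}$ denotes binary expansion. The total width is at most $2+R(b+4\log_2M)+42k\le m$.

For $a,a'\in[M]$, the server forms the selector
$$\chi_{t,a,a'}=\beta\big(b_t-\operatorname{bin}(v_{t,a}+a')\big).$$
Where $\beta(w_t-e_a)\ne0$, we have $b_t=\operatorname{bin}(u_{t,a})$. On a valid input, the selector there equals $1$ if $(a,a')=(a_t,a_{t-1})$ and $0$ otherwise.

Every summand of $F_1,F_2,F_3$ that depends on the hidden pair $(a_t,a_{t-1})$ carries a factor $\alpha_t$ or $\beta_t$. The server replaces it by the sum over $(a,a')$ of the corresponding expression multiplied by $\chi_{t,a,a'}$. In place of the inner product in $F_3$, it uses
$$\frac n{\sqrt{Nd}}\sum_{o\in\{0,1\}^{20k}}\beta(o_{[t]}-o)\,\big\langle g_{t,a}^j(o),\ \phi_{40N^2}(y_{[t]})\,y_{[t]}\big\rangle.$$
For $a=a_t$, this equals $\langle s_t^j,\hat x_{[t]}\rangle$ wherever $\omega_t\beta_t\ne0$. Adding the remaining public terms and the received scalar $F_4$ gives $F^j$.

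For each stage, the sums over addresses, tags and answers have summands with disjoint supports. All puzzle entries are bounded by $N$. The only unbounded terms are linear or have bounded second derivatives. Hence the regularity bounds are polynomial in $m$, $d_c$ and $n$. ∎

### E. Proof of Theorem IV.4

Let $C_2$ be the smoothness constant of $F$, and put $\xi=C_2\epsilon/c_0$. Rescale the network of Lemma VI.5 so that
$$\mathcal L_j(\theta)=\frac{\epsilon\xi}{c_0}\,F^j(\theta_c/\xi).$$
On valid inputs, $\mathcal L$ is $1$-smooth and has gap at most $C\epsilon^2R$. By (9), its noise is at most $C\epsilon\sqrt n$. For small $c_1$, Assumptions IV.1 and IV.2 therefore hold. Assumption IV.3 is preserved because $1/\epsilon=\sqrt K\le m$.

By Lemma VI.4, every $\epsilon$-stationary point identifies $a_R$. Run the given protocol under $P_R$, and then let the client announce this address using $\log_2M\le k$ more bits. The resulting protocol uses at most $S$ bits and announces $a_R$ with probability at least $\frac23(1-1/M)>1/M+1/20$.

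For each small budget, this protocol has at most $U/U_0+D/D_0+2$ blocks. By Lemma VI.3, that number is at least $R$. The three budgets in (3) give
$$\frac U{Nd}+\frac DN\ge R-2,\qquad\frac UN\ge R-3,\qquad\frac Dd\ge R-2, \tag{10}$$
where the second inequality uses $D\le2^k$. Recall that $N\asymp mB$ and $R\asymp K$.

If $d=\lfloor N/\log_2(5/\eta)\rfloor$, the last two inequalities of (10) give (FO).

Otherwise $d\asymp d_c$, and the first inequality gives $D\ge cNR$ or $U\ge cNdR$. In the former case, the second inequality completes (FO). In the latter case, the third completes (ZO). ∎

### F. Proof of Theorem IV.5

Let $T=\lceil240/\epsilon^2\rceil$, and let $v=(v_c,v_s)$ be the exact batch gradient. For backpropagation, set $\hat g=v$. For HOSL, set
$$\hat g=\Big(\frac1Q\sum_qz_qz_q^\top v_c,\ v_s\Big).$$
Given the batch, the first component has mean $v_c$ and second moment $(1+(d_c-1)/Q)\|v_c\|^2\le2\|v_c\|^2$. In both cases, therefore,
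$$\mathbb E\hat g=\nabla\mathcal L,\qquad\mathbb E\|\hat g\|^2\le2\big(\|\nabla\mathcal L\|^2+\epsilon^2/5\big).$$

On the ball $\|\theta\|\le T\epsilon+1$, Assumption IV.3 bounds all activations, losses, derivatives and their Lipschitz constants by a polynomial in $H$ and $1/\epsilon$. Choose an inverse-polynomial perturbation scale, and then a finer inverse-polynomial rounding precision. While $\|\theta\|\le T\epsilon$, the implemented direction is $\hat g+e$ with $\|e\|\le\epsilon/10$, and each transmitted number takes $w$ bits.

Analyze the process that uses $e=0$ outside the ball of radius $T\epsilon$. It agrees with the protocol until it first leaves that ball. Smoothness gives
$$
\begin{aligned}
\mathbb E_t\mathcal L(\theta^{t+1})-\mathcal L(\theta^t)
&\le-\frac{\|\nabla\mathcal L\|^2}{12}+\frac{\epsilon\|\nabla\mathcal L\|}{120}+\frac{\mathbb E_t\|\hat g\|^2+\epsilon^2/100}{144}\\
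&\le-\frac{\|\nabla\mathcal L\|^2}{24}+\frac{\epsilon^2}{192}.
\end{aligned}
$$
Summing over $t<T$ yields
$$\frac1T\sum_{t<T}\mathbb E\|\nabla\mathcal L(\theta^t)\|^2\le\frac{24}T+\frac{\epsilon^2}8\le\frac{\epsilon^2}4.$$
A uniformly random iterate is thus $\epsilon$-stationary with probability at least $3/4$.

The same bounds show that the average of $\mathbb E\|\hat g+e\|^2$ is at most $3\epsilon^2$. By Cauchy–Schwarz, the expected squared path length is at most $T^2\epsilon^2/48$. So the process leaves the ball with probability at most $1/48$, and the total failure probability is less than $1/3$.

In each iteration, backpropagation sends $\lceil5B\rceil m$ numbers in each direction. HOSL uploads $(2d_c+1)\lceil5B\rceil m$ numbers and downloads $2d_c$. Multiplying by $wT$ gives the stated budgets. ∎
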